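# The Critical Drift in Second-order Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The online Newton's method has dynamic regret linear in the total variation $V$ of the round optima, provided that the optimum moves little in every round. We determine how far this proviso can be relaxed. We consider losses on $\mathbb R^n$ of bounded range whose Hessian is at least $hI$ at the global minimizer and $L$-Lipschitz about it within radius $\beta$. Algorithms may evaluate each loss and its derivatives at $k$ points. The critical drift per round is exactly $\min\{\beta,2h/L\}$. Below it, for $k$ large enough, the minimax regret has the order of the squared variation $S$. Above it, for any fixed $k$, large $V$, long horizons and $\log V\lesssim S\le V$, deterministic algorithms have linear regret. Randomized algorithms then have regret $\Omega(SV^n)$ against adaptive adversaries and $\Omega(V^n)$ against oblivious ones. One step longer than twice the critical drift has the same effect. A restarted Newton method with $O(1+\log n)$ evaluations per round attains the adaptive bound. With polylogarithmically many evaluations, the oblivious exponent can be approached arbitrarily closely.

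## I. Introduction

A method that follows the minimizer of a changing nonconvex function sees only a small part of that function. It therefore relies on the minimizer staying near its previous position. We ask how near is necessary, and what is lost beyond that distance.

In round $t=1,\dots,T$, a decision $x_t\in\mathbb R^n$ is made before the loss $f_t$ can be evaluated. Let $x_t^*$ be a global minimizer of $f_t$, and let $v_t=x_{t+1}^*-x_t^*$. The dynamic regret, total variation and squared variation are

$$
\mathrm{Regret}(T)=\sum_{t=1}^T \big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=0}^{T-1}\|v_t\|,\qquad S_T=\sum_{t=0}^{T-1}\|v_t\|^2 .
$$

Lesage-Landry, Taylor and Shames [1] give an $O(V_T+1)$ regret bound for the online Newton's method (ONM). Their conditions on $f_t$ are local and involve a curvature $h$, a Hessian Lipschitz constant $L$ and a radius $\beta$. They also bound the drift $\max_t\|v_t\|$ by a quantity that never exceeds $h/(6L)$.

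We show that, with several evaluations per round, the drift bound can be raised to any value below

$$
u=\min\{\beta,\,2h/L\},
$$

and that no fixed number of evaluations allows a value above $u$. The table gives the minimax regret with $k$ evaluations per round, for losses of bounded range with $V_T\le V$ and $S_T\le S$. The lower bounds assume that $V$ is large, $\log V\lesssim S\le V$, $k\lesssim V^n$ and $T\gtrsim V^{n+2}$.

| Drift bound | Setting | Lower bound | Upper bound |
|---|---|---|---|
| below $u$ | any | $S$ | $S$, with $k$ independent of $n,T$ |
| above $u$ | deterministic algorithm | $T$ | $T$ |
| above $u$ | adaptive adversary | $SV^n/k$ | $SV^n$, with $k=O(1+\log n)$ |
| above $u$ | oblivious adversary | $V^n/k$ | $V^{n+\varepsilon}\,\mathrm{polylog}\,T$, with $k=\mathrm{polylog}\,T$ |

Above $u$, the lower bounds need very few long steps. It is enough that $O(\log V)$ steps slightly exceed $u$, or that a single step slightly exceeds $2u$. All other steps may lie below any prescribed positive bound, and every $f_t$ has a unique global minimizer. The algorithm that attains $SV^n$ depends on the quadratic convergence of the Newton update, whose use for tighter bounds is proposed in [1].

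*Related work.* For smooth strongly convex losses, $O(V_T+1)$ regret was obtained in [2]. Reference [3] replaced $V_T$ by $S_T$ using several steps per round and proved a matching lower bound. Our analysis below $u$ follows that argument. Reference [4] obtained squared-variation bounds for single-step methods, including a Newton-type method for strongly convex losses with drift up to $h/(2L)$. Tracking guarantees for range-based localization are given in [5]. In all of these works the iterate stays in one basin.

The closest algorithms to our restarted method are those of [6], [7], which combine local search with random exploration for time-varying nonconvex problems. Other dynamic regret bounds for nonconvex losses measure change through function values and grow polynomially in $T$ [8], [9]. We know of no earlier work that identifies the critical drift or the minimax regret above it.

Several of our tools are borrowed. Hiding a deeper well is a classical device of global optimization [10]. Adversaries that attack an algorithm's recent actions appear in [11], [12], and [12] also runs parallel threads on dyadic time scales. Our oblivious algorithm uses such threads, together with fixed share [13] and a linear multiplicative update [14].

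## II. Preliminaries

We first state the model and then derive the local estimates used throughout.

### A. Background

Let $H_t=\nabla^2 f_t$ and $\gamma=\min\{\beta,2h/(3L)\}$. Let $\mathcal B(c,\rho)$ denote a closed ball, and let $a_+=\max\{a,0\}$. Each $f_t$ is twice continuously differentiable and satisfies:

1. $\|H_t^{-1}(x_t^*)\|\le 1/h$;
2. $\|H_t(x)-H_t(x_t^*)\|\le L\|x-x_t^*\|$ on $\mathcal B(x_t^*,\beta)$;
3. $f_t(x)-f_t(x_t^*)\le \ell\|x-x_t^*\|$ on $\mathcal B(x_t^*,\gamma)$;
4. $f_t(x)-f_t(x_t^*)\le B$ on $\mathbb R^n$.

Assumptions 1–3 are those of [1]. Assumption 4 caps the cost of one round spent outside the basin. The constants are known, and so is the starting position $x_0^*=0$. An initial error can be counted as part of $v_0$.

**Definition 1 (Algorithms and adversaries).** An algorithm with $k$ evaluations commits to $x_t$ and then evaluates $f_t$ at up to $k$ points, chosen one after another, of which the first is $x_t$. An evaluation returns the value, gradient and Hessian. Earlier losses cannot be evaluated again. An *oblivious* adversary fixes all pairs $(f_t,x_t^*)$ in advance. An *adaptive* adversary chooses $(f_t,x_t^*)$ before round $t$, knowing the points evaluated in earlier rounds.

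The Newton update is $\mathcal N_t(x)=x-H_t^{-1}(x)\nabla f_t(x)$, with $\mathcal N_t(x)=x$ if $H_t(x)$ is singular. ONM is the algorithm $x_{t+1}=\mathcal N_t(x_t)$, which has $k=1$.

### B. Local estimates

Let $G=2\ell/\gamma+Lu$ and $r=\min\{\beta,h/(4L)\}$.

**Lemma 1.** *Suppose Assumptions 1–3 hold, and let $e=\|x-x_t^*\|$. If $e\le u$, then*

$$
\langle\nabla f_t(x),x-x_t^*\rangle\ge (h-Le/2)e^2,\qquad \|\nabla f_t(x)\|\le Ge,\qquad f_t(x)-f_t(x_t^*)\le Ge^2/2. \tag{1}
$$

*If $e\le r$, then*

$$
\|\mathcal N_t(x)-x_t^*\|\le e^2/(2r). \tag{2}
$$

*Proof.* Write $z=x-x_t^*$ and $H^*=H_t(x_t^*)$. Since $x_t^*$ is a minimizer, $H^*\succeq hI$. For a unit vector $d$, Assumptions 2 and 3 at $x_t^*+\gamma d$ give $\gamma^2d^\top H^*d/2-L\gamma^3/6\le\ell\gamma$. Hence $\|H^*\|\le 2\ell/\gamma+L\gamma/3$.

Integrating Assumption 2 gives $\|\nabla f_t(x)-H^*z\|\le Le^2/2$. The first two inequalities in (1) follow, and the third follows from the second by integration.

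For $e\le r$ we have $\|H_t^{-1}(x)\|\le 1/(h-Le)$ and $\|H_t(x)z-\nabla f_t(x)\|\le 3Le^2/2$. Therefore

$$
\|\mathcal N_t(x)-x_t^*\|\le \frac{3Le^2}{2(h-Le)}\le\frac{2L}{h}e^2\le\frac{e^2}{2r}. \qquad\blacksquare
$$

Lemma 1 indicates why $u$ is critical. If two global minimizers satisfying the assumptions were less than $2u$ apart, the first inequality in (1) would give contradictory signs at their midpoint. A step shorter than $u$ thus has only one possible destination. A longer step can have two.

## III. Online Methods

### A. Drift below the critical value

**Theorem 1 (Subcritical drift).** *Suppose Assumptions 1–3 hold and $\|v_t\|\le\bar v<u$ for all $t$. Let*

$$
\rho=\frac{u+\bar v}{2},\qquad \mu=h-\frac{L\rho}{2},\qquad k=\Big\lceil \frac{2G^2}{\mu^2}\log\frac{2u}{u-\bar v}\Big\rceil .
$$

*Set $x_1=0$, and obtain $x_{t+1}$ from $x_t$ by $k$ gradient steps on $f_t$ with step size $\mu/G^2$. Then $\mathrm{Regret}(T)\le 2GS_T$.*

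*Proof.* By (1), each step taken in $\mathcal B(x_t^*,\rho)$ multiplies the squared distance to $x_t^*$ by at most $1-\mu^2/G^2$. The $k$ steps therefore multiply the distance by at most

$$
\theta=\frac{u-\bar v}{2u}\le\min\Big\{\frac12,\ 1-\frac{\bar v}{\rho}\Big\}.
$$

Let $e_t=\|x_t-x_t^*\|$, so that $e_1=\|v_0\|$. By induction, $e_t\le\rho$ and $e_{t+1}\le\theta e_t+\|v_t\|$. Minkowski's inequality gives $\sum_t e_t^2\le 4S_T$, and (1) completes the proof. $\blacksquare$

### B. Restarted online Newton's method

We now allow arbitrary drift. In the rest of this section and in the Appendix, lengths are measured in units of $r$, except in the statements of Theorems 2 and 3. Let $\bar B=\max\{B,Gr^2/2\}$ and $g_t=(f_t-f_t(x_t^*))/\bar B$. With $e=\|x-x_t^*\|$, Lemma 1 gives

$$
0\le g_t(x)\le\min\{1,e^2\},\qquad \|\mathcal N_t(x)-x_t^*\|\le e^2/2\ \text{ if } e\le1. \tag{3}
$$

The algorithm cannot observe $g_t$, but it observes differences of its values.

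> **Algorithm 1: Restarted ONM**
>
> **Parameters:** a radius $R$, and $m=\max\{1,\lceil\log_2n\rceil\}$.
>
> **Initialization:** $x_1=0$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t$ and compute $x'=\mathcal N_t(x_t)$.
> 2. Draw $y^0$ uniformly from $\mathcal B(0,R+1)$. Apply $\mathcal N_t$ to it $m$ times to obtain $y$.
> 3. Set $\psi=\frac16\Big[\big(g_t(x_t)-g_t(x')\big)_+ +\sqrt{\big(g_t(x')-g_t(y)\big)_+}\,\Big]$.
> 4. Set $x_{t+1}=y$ with probability $\psi$, and $x_{t+1}=x'$ otherwise.

**Theorem 2 (Arbitrary drift).** *Suppose Assumptions 1–4 hold and $\|x_t^*\|\le R$ for all $t$. Algorithm 1 uses $m+3$ evaluations per round. Against any adaptive adversary,*

$$
\mathbb E\,\mathrm{Regret}(T)\le 48\bar B\Big(1+\frac Rr\Big)^n\,\mathbb E\sum_{t=0}^{T-1}\min\Big\{1,\frac{\|v_t\|^2}{r^2}\Big\}.
$$

*In particular, if $V_T\le V$ and $S_T\le S$, then $R=V$ gives regret $O(S(1+V)^n)$.*

*Proof.* Let $q=(R+1)^{-n}$, and define

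$$
\phi_t=\min\{1,\|x_t-x_t^*\|^2\},\qquad \phi_t^+=\min\{1,2\|x_{t+1}-x_t^*\|^2\}.
$$

On every sample path, $\phi_{t+1}\le\phi_t^++2\min\{1,\|v_t\|^2\}$. We claim that, conditionally on the past and on $(f_t,x_t^*)$,

$$
\mathbb E\,\phi_t^+\le\phi_t-\frac q{24}\,g_t(x_t). \tag{4}
$$

Since $\phi_1=\min\{1,\|v_0\|^2\}$, summing (4) proves the theorem. To prove (4), let $e=\|x_t-x_t^*\|$ and $\delta=g_t(x_t)$.

First suppose $e\le1$. By (3), $\delta\le e^2$ and $g_t(x')\le e^4/4$, so $\psi\le e^2/4$ for every $y$. If $x_{t+1}=x'$, then $\phi_t^+\le e^4/2$. Hence $\mathbb E\phi_t^+\le 3e^2/4\le\phi_t-\delta/4$.

Now suppose $e>1$, so that $\phi_t=1$. Call the round a success if $\|y^0-x_t^*\|\le1$ and $x_{t+1}=y$. A success gives $\phi_t^+\le1/2$. It is therefore enough to show that a success has probability at least $q\delta/12$.

If $g_t(x')\le\delta/2$, then $\psi\ge\delta/12$ for every $y$, and the bound follows. Otherwise, consider the event $\|y^0-x_t^*\|\le\delta^{1/(2n)}$, which has probability $q\sqrt\delta$. On this event, (3) and $2^m\ge n$ give

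$$
\|y-x_t^*\|\le\tfrac12\|y^0-x_t^*\|^{2^m}\le\tfrac12\sqrt\delta .
$$

Thus $g_t(y)\le\delta/4$ and $\psi\ge\sqrt\delta/12$. The product of the two probabilities is at least $q\delta/12$. $\blacksquare$

Quadratic convergence enters twice. It keeps the square root in $\psi$ small when $x_t$ is in the correct basin. It also lets a fresh sample detect an arbitrarily small gap $\delta$ with probability of order $\sqrt\delta$.

**Remark 1.** The proof uses only a lower bound on the density of $y^0$ in $\mathcal B(0,R+1)$. A density proportional to $(1+\|y\|)^{-n}\log^{-2}(2+\|y\|)$ removes the need to know $R$, at the cost of a factor $O(\log^2(2+R))$.

### C. Oblivious adversaries

When $S$ is of order $V$, Theorem 2 gives $V^{n+1}$. Against an oblivious adversary, almost a full power of $V$ can be saved.

Enlarge $T$ if necessary so that $T=2^p$ with $p\ge1$. For an interval $I$ of rounds, let $V_I$ be the length of the path of $x_t^*$ within $I$.

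**Definition 2 (Tracker).** A $(\rho,\kappa,D,A)$-tracker, with $D\ge1$, is a randomized algorithm with $\kappa$ evaluations that can be launched in any round with any center $c$. For every fixed loss sequence, it must satisfy

$$
\mathbb E\sum_{t\in I}g_t(x_t)\le D+AV_I
$$

whenever $I$ begins at the launch, $|I|\le T$, and $x_t^*\in\mathcal B(c,\rho)$ throughout $I$.

**Lemma 2 (Enlarging a tracker).** *Let $\nu\ge1$. From a $(\rho,\kappa,D,A)$-tracker one can construct a*

$$
\big(\nu\rho,\ 4p^2\kappa,\ \Gamma\nu^nD,\ \Gamma(\nu^nD/\rho+A)\big)\text{-tracker},
$$

*where $\Gamma=C_np^3$ and $C_n\ge1$ depends only on $n$.*

The proof is in the Appendix. The point of the lemma is that $A$ is not multiplied by the number $\nu^n$ of small balls.

**Theorem 3 (Oblivious adversary).** *Suppose Assumptions 1–4 hold, the adversary is oblivious, and $V_T\le V$ for a known $V\ge r$. For every integer $J\ge1$ there is an algorithm with $(2p)^{2J}$ evaluations per round such that*

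$$
\mathbb E\,\mathrm{Regret}(T)\le\bar B\,(Cp^3)^J\,(V/r)^{n+1/J},
$$

*where $C$ depends only on $n$.*

*Proof.* Start ONM at $c$ and project each update onto $\mathcal B(c,1/2)$. While $x_t^*$ is in this ball, (3) shows that the errors satisfy $e_{t+1}\le e_t/2+\|v_t\|$. Also $g_t(x_t)\le e_t$, and the first error is at most $1/2$. This is therefore a $(1/2,1,1,2)$-tracker.

Apply Lemma 2 $J$ times with $\nu=(2V)^{1/J}$. By induction, the $j$th tracker has radius $\nu^j/2$ and

$$
D_j=\Gamma^j\nu^{jn},\qquad A_j\le2(j+1)\Gamma^j\nu^{j(n-1)+1}.
$$

The last tracker has radius $V$. Launched at the origin, it has normalized regret at most $D_J+A_JV\le(J+2)\Gamma^J(2V)^{n+1/J}$. $\blacksquare$

## IV. Lower-Bound Example

We now construct a target that hides among many wells. By rescaling, we take $h=L=1$ in the lemmas and proofs of this section, so that $u=\min\{\beta,2\}$. We assume $\ell\ge\gamma$ and $B\ge u^2$, and we fix $b\in(u,1.2u]$.

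### A. Wells of nearly critical radius

**Lemma 3.** *There are $a\in(0,b)$, $\Delta\in(0,b^2/2]$, $\theta\in[0.8,1)$ and a radial $C^2$ function $W$, nondecreasing in $\|x\|$, such that:*

1. *$W(x)=\|x\|^2/2-\Delta$ for $\|x\|\le a$, and $W(x)=0$ for $\|x\|\ge b$;*
2. *$\nabla^2W\preceq I$;*
3. *either $a>\beta$, or $b>2$ and $\|\nabla^2W(x)-I\|\le\theta\|x\|$ for all $x$.*

*Proof.* Write $W(x)=w(\|x\|)$ with $w(b)=0$. At radius $s$, the eigenvalues of the Hessian are among $w''(s)$ and $w'(s)/s$.

If $\beta<2$, choose $a\in(\beta,b)$ and $\theta=0.8$. Let $w'(s)/s$ be a smooth nonincreasing function that equals $1$ on $[0,a]$ and $0$ on $[b,\infty)$.

If $\beta\ge2$, then $b>2$. Choose $\theta<1$ and $a>0$ so close to $1$ and $0$ that $\int_0^b(1-\theta(s-a)_+)\,ds<0$. Set $w'(0)=0$ and

$$
w''(s)=\max\{1-\theta(s-a)_+,\ -\Lambda(b-s)_+\}.
$$

The integral of $w''$ over $[0,b]$ is positive for $\Lambda=0$ and negative for large $\Lambda$. Choose $\Lambda$ to make it zero. Since $w''$ is first positive and then nonpositive, $w'\ge0$, and $w'=0$ beyond $b$. Both $w''(s)$ and its average $w'(s)/s$ lie in $[1-\theta s,1]$.

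In both cases $w'(s)\le s$, so $\Delta=-w(0)\le b^2/2$. $\blacksquare$

A sum of such wells has many global minimizers. We next break the tie in a way that $k$ evaluations are unlikely to detect.

Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ on $\mathcal B(0,1/2)$ and supported in $\mathcal B(0,1)$. For small $\epsilon>0$, set $\epsilon_j=\epsilon^{5^j}$. Let $\zeta_0=0$ and $\zeta_{j+1}=\zeta_j+\xi_j$, where the $\xi_j$ are independent and uniform on $\mathcal B(0,\epsilon_j^4)$. Define

$$
P(x)=\frac12\sum_{j=0}^{k-1}\chi\Big(\frac{x-\zeta_j}{\epsilon_j}\Big)\big(\|x-\zeta_{j+1}\|^2-\|x-\zeta_j\|^2\big),\qquad
Q(x)=-\epsilon_k^4\,\chi\Big(\frac{x-\zeta_k}{\epsilon_k}\Big).
$$

Let $\mathcal C$ be a finite set of centers at pairwise distances at least $2b$, and let $\lambda=(1-\theta)/2$. For $c\in\mathcal C$ and $\alpha\in\{1,1+\lambda\}$, define

$$
F_{\mathcal C}(x)=\sum_{c'\in\mathcal C}(W+P)(x-c'),\qquad
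F_{\mathcal C}^{c,\alpha}(x)=\alpha(W+P+Q)(x-c)+\sum_{c'\ne c}(W+P)(x-c').
$$

We call $F_{\mathcal C}$ the *null loss* and $F_{\mathcal C}^{c,\alpha}$ the loss *marked* at $c$. If $\alpha=1+\lambda$, we say that the marked well is *deepened*.

**Lemma 4.** *For all sufficiently small $\epsilon$:*

1. *$F_{\mathcal C}$ has minimum value $-\Delta$. The marked loss has the unique global minimizer $c+\zeta_k$ and satisfies Assumptions 1–4.*
2. *An algorithm that makes $k$ evaluations of $F_{\mathcal C}$, with no prior information on the $\xi_j$, avoids every ball $\mathcal B(c'+\zeta_k,\epsilon_k)$, $c'\in\mathcal C$, with probability at least $1-k\epsilon$.*

*Proof.* The functions $P$ and $Q$ are supported in $\mathcal B(0,\epsilon)$ and have $C^3$ norm $O(\epsilon)$. Near $\zeta_k$ all cutoffs equal $1$. There the sum defining $P$ telescopes, giving $W+P=\|x-\zeta_k\|^2/2-\Delta$, and $Q$ is a negative constant. Both $W+P$ and $W+P+Q$ are strictly convex on $\mathcal B(0,a)$. This proves the claims about minimizers and shows that the marked loss has Hessian $\alpha I$ at $c+\zeta_k$. Assumption 1 follows.

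The Hessian of the marked loss is at most $2I$ everywhere, which gives Assumption 3. Its range has length at most $(1+\lambda)(b^2/2+\epsilon)\le u^2$, which gives Assumption 4.

On $\mathcal B(c,a)$, its third derivatives are $O(\epsilon)$, so Assumption 2 holds there. This suffices if $a>\beta$. Otherwise, take $x\notin\mathcal B(c,a)$. Only the well with the nearest center contributes to the Hessian $H(x)$. Treating the marked well and its complement separately, Lemma 3 gives

$$
\|H(x)-\alpha I\|\le(\theta+\lambda)\|x-c\|+O(\epsilon)\le\|x-c-\zeta_k\|,
$$

because $\theta+\lambda<1$ and $\|x-c\|>a$.

For the second claim, consider a modified run in which evaluation $i$ is answered using only the terms $j<i$ of $P$. Its $i$th evaluation point depends on $\xi_0,\dots,\xi_{i-2}$, but not on $\xi_{i-1}$. That point lies in some $\mathcal B(c'+\zeta_i,\epsilon_i)$ with probability at most $(\epsilon_i/\epsilon_{i-1}^4)^n\le\epsilon$.

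The omitted terms of $P$ are supported in $\mathcal B(\zeta_i,\epsilon_i)$, and this ball contains $\mathcal B(\zeta_k,\epsilon_k)$. If none of the $k$ events occurs, then by induction the modified and actual runs coincide, and both avoid the stated balls. $\blacksquare$

### B. Many candidate paths from few long steps

**Lemma 5.** *Let $m\ge1$, $M=2^{nm}$ and $\upsilon>0$. There are $M$ discrete paths from the origin, each of length at most $4nb2^m$, with the following properties. At every time, any two paths coincide or are at least $2b$ apart. Their endpoints are at least $4b$ apart. All steps have length at most $\upsilon$, except for either*

*(a) $nm$ steps of length $b$ on each path, or*

*(b) one step of length $2b$ on each path.*

*Either version can be arranged within $O(M2^m(1+1/\upsilon))$ rounds, with a constant depending on $n$ and $b$.*

*Proof.* To *glide* means to move along a segment in steps of length at most $\upsilon$. Let $\mathbf e_i$ be the coordinate vectors.

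(a) Perform one stage for each $j=m-1,\dots,0$ and, within each $j$, for each $i=1,\dots,n$. In stage $(j,i)$, every current position $z$ splits in one round into $z\pm b\mathbf e_i$. These two points then glide to $z\pm2^{j+1}b\mathbf e_i$. A path is a choice of one sign per stage.

Two paths that first part at stage $(j,i)$ differ in coordinate $i$ by at least $2b$ during that stage, and by $2^{j+2}b$ at its end. Later stages change this coordinate of each path by at most $(2^{j+1}-2)b$. The difference therefore remains at least $4b$.

(b) The endpoints are the points of $4b\{1,\dots,2^m\}^n$. The paths wait at the origin and leave one at a time, in decreasing order of the first coordinate of their endpoint. A departing path jumps to $2b\mathbf e_1$. It glides within the hyperplane where the first coordinate is $2b$ until its other coordinates are correct. It then glides along $\mathbf e_1$ to its endpoint and stays there.

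The moving path is always at least $2b$ from the origin. In the hyperplane it is at least $2b$ from all occupied endpoints. On its last segment, the occupied endpoints lie in other rows or beyond its own endpoint, so they are at least $4b$ away.

The bounds on length and duration follow by adding up the segments. $\blacksquare$

### C. Regret above the critical drift

**Theorem 4 (Supercritical drift).** *Let $\rho>u$ and $0<\eta\le\rho$, and suppose $\ell\ge h\gamma$ and $B\ge hu^2$. There are $c_0,C>0$, depending only on $n,h,L,\beta,\rho,\eta$, for which the following holds. Let $V\ge C$, $1\le k\le c_0V^n$ and $T\ge CV^{n+2}$. Restrict the adversary to one of two regimes:*

*(a) $C\log V\le S\le V$, at most $C\log V$ steps $v_t$ are longer than $\eta$, and none is longer than $\rho$;*

*(b) $C\le S\le V$, at most one step is longer than $\eta$, and none is longer than $2\rho$.*

*Require also Assumptions 1–4, unique global minimizers, $V_T\le V$ and $S_T\le S$, on every sample path. Then, for every algorithm with $k$ evaluations:*

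1. *if the algorithm is deterministic, some oblivious adversary forces $\mathrm{Regret}(T)\ge c_0T$;*
2. *some oblivious adversary forces $\mathbb E\,\mathrm{Regret}(T)\ge c_0V^n/k$;*
3. *some adaptive adversary forces $\mathbb E\,\mathrm{Regret}(T)\ge c_0SV^n/k$.*

*Proof.* Take $b<\rho$. Let $m$ be the largest integer with $4nb2^m\le V/4$, and let $\upsilon=\min\{\eta/2,S/(4V)\}$. Take the paths of Lemma 5 for the chosen regime, with endpoints $z_1,\dots,z_M$ and duration $\tau$. Then $M=\Theta(V^n)$ and $\tau=O(V^{n+2})$. With suitable constants, $M\ge2k$ and $\tau\le T/2$. On each path, the glides and the long steps each contribute at most $S/4$ to the squared variation.

In rounds $t\le\tau$, let $\mathcal C_t$ be the set of current positions of the paths. In Parts 1 and 2, let $\mathcal C_t=\{z_1,\dots,z_M\}$ afterward. Part 3 uses a different continuation. The $\xi_j$ are redrawn in every round.

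The *null run* is the run of the algorithm on the losses $F_{\mathcal C_t}$. The actual adversary selects a path $i^*$ and marks its well in every round, with $\alpha=1$ unless stated otherwise. We choose $\epsilon$ last. The perturbations change each step of the minimizer by at most $2\epsilon$, so for small $\epsilon$ they respect all bounds on steps and variation.

Let $\mathcal G$ be the event that the null run avoids the balls of Lemma 4 in every round. Then $\Pr(\mathcal G)\ge1-kT\epsilon$. On $\mathcal G$, marking a well with $\alpha=1$ changes no answer in the null run. Call the open ball of radius $2b$ about $z_i$ *block* $i$. The blocks are disjoint.

*Part 1.* Fix a realization of the perturbations in $\mathcal G$. The null run is now a fixed sequence of evaluations. Since $M\ge2k$, some block $i^*$ is evaluated in at most half of the rounds after $\tau$. Deepen its well in exactly those rounds after $\tau$ in which the block is not evaluated.

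No answer changes, so the algorithm repeats the null run. In each round with a deepened well, its decision has value at least $-\Delta$, while the minimum is below $-(1+\lambda)\Delta$. The regret is at least $\lambda\Delta T/4$.

*Part 2.* Choose $i^*$ uniformly, and deepen its well in all rounds after $\tau$. The null run is independent of $i^*$. During the first $\lfloor M/(2k)\rfloor$ rounds after $\tau$, it evaluates at most half of the blocks. With probability at least $1/2-kT\epsilon\ge1/3$, the event $\mathcal G$ holds and block $i^*$ is missed in these rounds. The actual run then agrees with the null run through these rounds and loses at least $\lambda\Delta$ in each. The expected regret is at least $\lambda\Delta M/(12k)$.

*Part 3.* Let $\delta=\min\{a/2,\eta/3\}$. After round $\tau$, center well $i$ at $z_i+\sigma_i\delta\mathbf e_1$, where the $\sigma_i$ are independent uniform signs. In the null run, redraw $\sigma_i$ after every round in which block $i$ is evaluated. The centers remain $2b$ apart, and each well stays inside its block.

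When a decision is made, no current sign has influenced any answer. The signs are therefore uniform given the algorithm's information. For any decision, with probability at least $1/2$ its distance to every center is at least $\delta$. The null run thus has expected regret at least $\delta^2/4$ per round.

Let $N=\lfloor c_1S\rfloor\ge1$. Choose the constant $c_1$ so small that $N+1$ steps of length $2\delta$ add at most $V/4$ to the variation and $S/4$ to the squared variation. Let $T_1=\lfloor NM/(2k)\rfloor$. Since $T_1=O(V^{n+1})$, we may assume $T_1\le T-\tau$.

The actual adversary chooses $i^*$ uniformly and follows the null rule, except that it redraws $\sigma_{i^*}$ at most $N$ times. It therefore meets every constraint on every sample path.

During the $T_1$ rounds after $\tau$, the null run makes at most $NM/2$ evaluations. At least half of the blocks are thus evaluated in at most $N$ of these rounds. If $i^*$ is such a block and $\mathcal G$ holds, the two runs coincide through round $\tau+T_1$, and the actual regret is at least the null regret. Because $i^*$ is independent of the null run,

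$$
\mathbb E\,\mathrm{Regret}(T)\ge\frac12\Big(\frac{\delta^2T_1}{4}-\Delta T_1\,kT\epsilon\Big)\ge\frac{\delta^2T_1}{9}=\Omega\Big(\frac{SV^n}{k}\Big).\qquad\blacksquare
$$

**Corollary 1 (Critical drift).** *Fix $n$ and the constants in Assumptions 1–4, with $\ell\ge h\gamma$ and $B\ge hu^2$. Fix a drift bound $\bar v>0$ with $\bar v\ne u$. Fix $k$ at least as large as required by Theorem 1 if $\bar v<u$, or by Theorem 2 if $\bar v>u$. There is a constant $C$ such that, for $V\ge C$, $C\log V\le S\le V$ and $T\ge CV^{n+2}$, the minimax expected regret against adaptive adversaries with $V_T\le V$ and $S_T\le S$ is*

$$
\Theta(S)\quad\text{if }\bar v<u,\qquad\qquad\Theta(SV^n)\quad\text{if }\bar v>u .
$$

*Proof.* The upper bounds are Theorems 1 and 2. For $\bar v>u$, apply Theorem 4(a) with $\rho=\eta=\bar v$. For $\bar v<u$, take a single well $W$ and $\delta=\min\{a,\bar v\}/2$. Redraw its center from $\{\pm\delta\mathbf e_1\}$ in each of $\lfloor c_1S\rfloor$ rounds, with $c_1$ small enough for the variation bounds. Each such round costs at least $\delta^2/4$ in expectation. $\blacksquare$

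Part 1 of Theorem 4 also limits the constant regret bound in [1, Corollary 1]. Above the critical drift, a total variation that depends on $k$ but not on $T$ forces linear regret on every deterministic algorithm.

Theorems 3 and 4 separate the two adversaries under the same evaluation budget. Take $S=V$, $T=\Theta(V^{n+2})$, a fixed $J\ge2$ and $k=(2p)^{2J}$. As $V\to\infty$, an adaptive adversary forces regret $V^{n+1-o(1)}$, while an oblivious one can force at most $V^{n+1/J+o(1)}$.

**Remark 2.** The example uses two freedoms that the assumptions of [1] allow. Other local minima may come arbitrarily close to the optimal value, and the Lipschitz condition on the Hessian is centered at the minimizer. We make no claim about the threshold under a fixed gap between local minima, or under a Lipschitz condition between all pairs of points.

## V. Conclusion

For global minimizers and a fixed, sufficiently large number of evaluations per round, the drift condition of ONM can be relaxed to any bound below $\min\{\beta,2h/L\}$, and to no bound above it. For $\beta\ge2h/L$, this value is twelve times the largest drift allowed in [1]. In the range of Corollary 1, crossing it multiplies the minimax regret by $V^n$, the order of the volume that the optimum can reach. Randomization then becomes necessary.

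Three questions remain open. We have not treated a drift bound equal to $u$. Theorem 2 does not match the factor $1/k$ in the lower bound. Finally, we do not know whether $O(V^n)$ regret is attainable against oblivious adversaries with a fixed number of evaluations and no dependence on $T$.

## Appendix: Proof of Lemma 2

Cover $\mathcal B(c,\nu\rho)$ by $M\le(5\nu)^n$ balls of radius $\rho/2$, with centers $c_1,\dots,c_M$. If $M>T$, the claimed bound exceeds $T$ once $C_n\ge5^n$, and any algorithm meets it. Assume $M\le T$.

*Construction.* For each scale $j=0,\dots,p$, divide the rounds from the launch onward into consecutive *windows* of length $2^j$. Each scale keeps weights $w_1,\dots,w_M$, initially $1$, with sum $Z$.

At the start of a window, draw $a$ with probabilities $w_i/Z$ and, independently, draw $b$ uniformly. For each $i\in\{a,b\}$, launch $p$ independent copies of the given tracker at $c_i$ and run them through the window. Let $L_i$ be the smallest total $g$-loss among these $p$ copies. The difference $L_a-L_b$ is observable. Set

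$$
d(a,b)=\operatorname{sign}(L_a-L_b)\,\mathbf 1\{|L_a-L_b|>4D\},
$$

and at the end of the window update

$$
w_i'=\Big(1+\tfrac12d(a,b)\mathbf 1\{i=b\}\Big)w_i+\frac{Z}{MT}.
$$

The copies launched at the centers $c_a$ occupy $K=p(p+1)$ *slots*, indexed by scale and copy number. Let $g_{t,s}$ be the loss of slot $s$ in round $t$. The new tracker plays the decision of a slot drawn from a distribution $\pi_t$, which is initially uniform and is updated by

$$
\pi_{t+1,s}=\Big(1-\frac1T\Big)\frac{\pi_{t,s}e^{-g_{t,s}}}{\sum_{s'}\pi_{t,s'}e^{-g_{t,s'}}}+\frac1{KT}.
$$

This update needs only differences of losses. The construction uses at most $2p(p+1)\kappa\le4p^2\kappa$ evaluations per round.

*Epochs.* Fix an interval $I$ as in Definition 2, for the radius $\nu\rho$, and split it into *epochs*. At the start of an epoch, select a center $c_i$ within $\rho/2$ of the minimizer. The epoch lasts while the minimizer remains in $\mathcal B(c_i,\rho)$. The number of epochs is $E\le1+2V_I/\rho$.

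The losses are fixed in advance, so we may imagine that $p$ copies are run at every center in every window. The resulting values $L_1,\dots,L_M$ are independent of all the draws $a,b$.

Call a window *inner* if it lies within one epoch, and let $i$ index the center of that epoch. An inner window is *regular* if $L_i\le4D$, and *irregular* otherwise. It is *good* if $L_a\le8D$. Every other window meeting $I$ is *bad*.

*Counting bad windows.* Fix a scale. At most $E$ windows meet $I$ without being inner. At most $AV_I/D$ inner windows contain a path of length greater than $D/A$. In any other inner window, each copy at $c_i$ has expected loss at most $2D$. By Markov's inequality and independence, such a window is irregular with probability at most $2^{-p}=1/T$. The number $U$ of irregular windows therefore satisfies

$$
\mathbb EU\le AV_I/D+1 .
$$

Now condition on all the values $L_1,\dots,L_M$ in all windows. Since $d$ is antisymmetric,

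$$
\mathbb E\big[w_b\,d(a,b)\big]=\frac1{MZ}\sum_{a,b}w_aw_b\,d(a,b)=0 .
$$

Hence $\mathbb E\log(Z'/Z)\le1/T$. Also $Z'\le2Z$, so every ratio $w_i/Z$ always lies in $[1/(2MT),1]$.

In a regular window, $d(a,i)\ge0$ for all $a$, and $d(a,i)=1$ if the window is bad. Thus

$$
\mathbb E\log\frac{w_i'}{w_i}\ge\frac{\log(3/2)}{M}\Pr(\text{bad})\ge\frac{\Pr(\text{bad})}{3M}.
$$

In an irregular window, the same expectation is at least $-1/M$. Telescope $\log(w_i/Z)$ over the inner windows of each epoch, and sum over epochs. The expected number of bad regular windows is then at most $3M(E\log(2MT)+1)+3U$.

Add the irregular and non-inner windows, and remove the conditioning. The expected number of bad windows at each scale is

$$
O(pME+AV_I/D). \tag{5}
$$

*Combining the scales.* Start with the window of scale $p$, which contains $I$. Repeatedly split bad windows in half, discarding halves that miss $I$. A single round of $I$ is always a good window, because $D\ge1$. The process therefore partitions $I$ into good windows, which we call *pieces*. Their number is at most one plus the total number of bad windows.

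On each piece, some slot $s$ has total loss at most $8D$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\log\pi_{t+1,s}\ge\log\pi_{t,s}-g_{t,s}+\frac12\sum_{s'}\pi_{t,s'}g_{t,s'}-\frac2T,
$$

and $\pi_{t,s}\ge1/(KT)$ throughout. Summing over the piece bounds the mean loss under $\pi_t$ by $16D+2\log(KT)+4=O(pD)$.

The draws from $\pi_t$ do not affect the slots. Multiplying by the expected number of pieces and using (5) at each scale gives

$$
\mathbb E\sum_{t\in I}g_t(x_t)=O\big(p^3(MDE+AV_I)\big)=O\Big(p^3\big[MD+(MD/\rho+A)V_I\big]\Big).
$$

Since $M\le(5\nu)^n$, the lemma follows. $\blacksquare$
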